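# THE OPTIMAL DIMENSION-INDEPENDENT RATE FOR RANK-ONE CONVEXIFICATION ON A GRID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dolzmann's algorithm approximates the rank-one convex envelope by convexifying along rank-one lines of a grid of width $h$. For locally Lipschitz functions that agree with a rank-one convex minorant outside a ball, its error is $O(h^{1/3})$. For every $\varepsilon>0$ and all sufficiently large $m,n$ we construct such a function on $\mathbb M^{m\times n}$ whose error is at least $h^{1/3+\varepsilon}$ for all small $h$, even if every rank-one line of the grid is used.

**Key words.** rank-one convexity, laminates, lower bounds, martingales

**AMS subject classifications.** 65N15, 49J45, 60G42

## 1. Introduction

The rank-one convex envelope $f^{rc}$ of $f:\mathbb M^{m\times n}\to\mathbb R$ is the largest function below $f$ that is convex on every line with a direction of rank one. Suppose that we restrict $f$ to the grid $h\mathbb Z^{m\times n}$ and convexify it repeatedly along the rank-one lines of this grid. How far can the limit be from $f^{rc}$?

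Dolzmann [D] introduced this algorithm and proved its convergence. Dolzmann and Walkington [DW] obtained a uniform error estimate of order $h^{1/3}$. The experiments in [D] show linear or faster convergence, which suggests that this exponent is pessimistic. Bartels [B] proved linear convergence for a modified scheme, and Oberman and Ruan [OR] proved convergence of a related wide stencil scheme. We know of no published lower bound that rules out linear convergence of the original algorithm.

We show that $1/3$ is the best exponent valid in all dimensions for locally Lipschitz data. In large dimensions this also gives a negative answer to the question, raised in [D], whether a rank-one convex function on the grid has a rank-one convex extension.

The following heuristic explains the exponent. For a badly placed direction, imitating a splitting of length $s$ on the grid produces a transversal error $\sqrt{hs}$. These errors have mean zero, so $s^{-2}$ successive splittings produce an error $\sqrt{h/s}$, which equals $s$ when $s=h^{1/3}$. The difficulty is to find, in a dimension independent of $s$, a laminate with nearly $s^{-2}$ successive splittings that cannot be shortened at a cost much smaller than $s$. Most of the paper is devoted to this construction.

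Several ideas are borrowed. The description of separate convexity by martingales goes back to [AH]. Very unbalanced splittings are the mechanism of staircase laminates [CFM], and gluing by maxima is used as in [MS]. Lemma 2.2 is modeled on Burkholder's weak type function [Bu2]. A hierarchy in which every level has a description of the same size is familiar from self-simulating automata [G].

Section 2 fixes the notation and section 3 states the results. The laminates are constructed in section 4, and the theorems are proved in section 5.

## 2. Preliminaries

A *splitting* replaces a point by the two ends of a segment through it, with the probabilities that preserve the mean. By a *martingale* we mean a random sequence of splittings, possibly trivial, each chosen in dependence on the earlier outcomes. We require it to be eventually constant almost surely, with final value $X_\infty$. It is *finite* if the number of steps is bounded. A finite martingale of matrices with rank-one segments is a laminate of finite order, and it satisfies $f^{rc}(F_0)\le\mathbb E f(F_\infty)$.

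LEMMA 2.1 (see [Bu1]). *Let $1<q<\infty$. For finite martingales in a Euclidean space with $X_0=0$, the norms $\|X_\infty\|_{L^q}$ and $\|(\sum|\Delta X|^2)^{1/2}\|_{L^q}$ are comparable, with constants depending only on $q$ and the dimension.*

Fix an integer $\nu\ge20$ and an integer $\beta$ that is sufficiently large in dependence on $\nu$. Put
$$K=\beta^{2\nu},\quad b=\beta^{\nu+6},\quad p=\frac1{\beta K},\quad T=\beta^4,\quad D=Kb^{41},\quad L=60\nu,\quad \eta=\beta^{-L}.$$
Then $bp$, $D\eta/p$ and $\beta^6b\eta/p$ are at most $1/\beta$. In sections 2 and 4 the constants $C,c>0$ are absolute.

A *state* is a pair $X=(x,\xi)\in\mathbb R^{3LD}\times\mathbb R^{40}$. The coordinates of $x$ are divided into blocks $M_l,A_l,B_l$ of size $D$, where $l\in\mathbb Z/L\mathbb Z$. We write
$$R_l=M_l\cup A_l\cup B_l,\qquad \|X\|_l=|x_{R_l}|+|\xi|.$$
Let $\bar M_l$ be the union of the $M_k$ with $k\equiv l \pmod 3$, and define $\bar A_l,\bar B_l$ likewise. These are the nine *classes*. Nine entries of $\xi$ are the *counters* of the classes, and the other 31 are *scalars*.

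There are $d=3LD+31$ linearly independent *axes*. The axis of a coordinate of $x$ raises this coordinate and the counter of its class by one. The axis of a scalar raises only that scalar. An *axis martingale* splits only along axes, and a function is *separately convex* if it is convex along all axes.

The next lemma shows that any Lipschitz constraint becomes separately convex once it is confined to a suitable hyperplane.

LEMMA 2.2. *Let $I$ be a union of classes, and let $J'$ be a set of at most eight entries of $\xi$ containing their counters. Let $\lambda=\sum_{i\in J'}\xi_i-\mathrm{const}$, and let $\phi\ge0$ be a 1-Lipschitz function of $(x_I,\xi_{J'})$. Then there is a separately convex function $\Phi$ of the same variables with*
$$\phi+|\lambda|\le\Phi\le C(\phi+|\lambda|).$$

*Proof.* We work in the space of $(x_I,\xi_{J'})$. There each axis either vanishes, or has length at most $\sqrt2$ and changes $\lambda$ at unit rate. Let $\omega(t)=t^2/2$ for $|t|\le1$ and $\omega(t)=|t|-1/2$ otherwise. For each point $Z$ with $\lambda(Z)=0$ and $r=\phi(Z)/2>0$ put
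$$\Phi_Z(X)=r\,\omega\Big(\frac{\lambda(X)}{3r}\Big)+\frac r{72}\Big(\Big(1-\frac{|X-Z|^2}{r^2}\Big)^+\Big)^2 .$$
On the ball $|X-Z|\le r$, the second derivative of the first term along a nonvanishing axis is $1/(9r)$, and that of the second term is at least $-1/(9r)$. Hence $\Phi_Z$ is separately convex. Since $\phi\ge r$ on this ball, $\Phi_Z\le|\lambda|+\phi$ everywhere.

If $|\lambda(X)|<\phi(X)/5$, let $Z$ be the projection of $X$ to $\{\lambda=0\}$. Then $r\ge2\phi(X)/5$ and $|X-Z|\le r/2$, so $\Phi_Z(X)\ge c\phi(X)$. A multiple of $\max\{|\lambda|,\sup_Z\Phi_Z\}$ therefore has the required properties. $\square$

## 3. Discretization and statement of the results

Let $r>1$ and $\mathcal G(h,r)=h\mathbb Z^{m\times n}\cap B_r(0)$, and let $\mathcal R$ be a set of integer matrices of rank one. Denote by $f^h$ the largest function on $\mathcal G(h,2r)$ that lies below $f$ and is convex along all grid lines with directions in $\mathcal R$. The iterates of the algorithm in [D] decrease to $f^h$.

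THEOREM 3.1. *For every $\varepsilon\in(0,1/2)$ there is $n_0$ with the following property. If $m,n\ge n_0$, there is a locally Lipschitz function $f:\mathbb M^{m\times n}\to\mathbb R$, with $f\ge|\cdot|^2$ everywhere and $f=|\cdot|^2$ outside $B_1(0)$, such that*
$$\max_{\mathcal G(h,r)}\,(f^h-f^{rc})\ge h^{1/3+\varepsilon}$$
*for all sufficiently small $h$ and every choice of $\mathcal R$.*

The exponent in the next theorem is that of [DW]. We include a proof because the comparison with Theorem 3.1 requires a version without a bound on the order of lamination.

THEOREM 3.2. *Let $f$ be locally Lipschitz and $g$ rank-one convex, with $f\ge g$ everywhere and $f=g$ outside $B_r(0)$. Suppose that $\mathcal R$ contains all $a\otimes a'$ with nonzero integer vectors $|a|,|a'|\le h^{-1/3}$. Then $0\le f^h-f^{rc}\le Ch^{1/3}$ on $\mathcal G(h,r)$ for small $h$, with $C$ independent of $h$.*

COROLLARY 3.3. *Let $f$ be the function constructed for Theorem 3.1, and let $\mathcal R$ contain all integer matrices of rank one, so that $f^h$ is rank-one convex on the grid. For small $h$, every rank-one convex function on $B_r(0)$ differs from $f^h$ by at least $\frac13h^{1/3+\varepsilon}$ at some point of $\mathcal G(h,r)$.*

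*Remarks.*

(1) The number $n_0$ is very large and tends to infinity as $\varepsilon\to0$. We do not determine the optimal exponent in any given dimension, in particular not for $2\times2$ or $3\times3$ matrices.

(2) Schemes that interpolate between grid points are not covered by Theorem 3.1.

## 4. Laminates that cannot be shortened

We describe the admissible endpoints of a martingale by a bounded number of constraints, each involving few classes.

DEFINITION 4.1. A *condition* is a 1-Lipschitz function $\phi(x_I,\xi_J)\ge0$ that is $T\mathbb Z^I$-periodic in $x_I$. Here $I=\bar M_l\cup\bar A_l$ or $I=\bar M_l\cup\bar B_l$ for some $l$, and $J$ consists of five entries.

A *check* is a condition $\phi\le1$ together with a *lock* $\lambda=\sum_{i\in J'}\xi_i-\mathrm{const}$. The set $J'$ consists of $J$, the two counters of $I$, and one further scalar. The check *uses* the classes whose counters lie in $J'$.

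A *system of level $j$* is a finite set $\Pi_j$ of *labels*, each either *good* or *bad* and each equipped with 14 checks, such that:

(a) if $l\not\equiv j\pmod 3$, no check uses both $\bar A_l$ and $\bar B_l$;

(b) each label $\pi$ has a *free block*, $A_{j+1}$ or $B_{j+1}$, whose class is used by none of its checks.

The *penalty* of $\pi$ is $e_\pi=\sum(\phi+|\lambda|)$, summed over its checks. We also allow an additional bad label $\circ$, with penalty $e_\circ=(|x_{R_j}|-\eta)^+$.

Call a state *$j$-regular* if, for $0\le i<L$, the $\ell^1$-distance of $x_{R_{j-i}}$ from the lattice $Tb^{-i}\mathbb Z^{R_{j-i}}$ is at most $\beta b^{-i}$. For a path of states, let $N_j$ be the largest number of nonoverlapping time intervals over each of which three different coordinates of $x$ change by at least $b^{-j}/2$. Put
$$V_j=(K/100)^j,\qquad \rho_j=\eta^3(\beta^{11}b)^{-j}.$$

PROPOSITION 4.2. *For each $j\ge0$ there is a system of level $j$, with the number of labels and the constants in the locks bounded by an absolute constant, that has the following two properties.*

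(U) *From every $j$-regular state with $x_{R_j}=0$ and $|\xi|_\infty\le2$ there starts a finite axis martingale, called a run, whose branches carry labels in $\Pi_j$. The label is good with probability at least $199/200$. An endpoint $X'$ with label $\pi$ is $j$-regular and satisfies*
$$e_\pi(X')=0,\qquad \|X'\|_j\le\beta,\qquad |(x'-x)_{R_{j-i}}|\le\beta^{-i}\quad(1\le i<L).$$

(L) *Let $X$ be an axis martingale with steps of length at most $\eta b^{-j}$, with $|x_{R_j}|\le\eta$ initially and $\|X\|_j\le\beta^3$ throughout. Let $\pi$ be a random label in $\Pi_j\cup\{\circ\}$. If*
$$\mathbb P(\pi\text{ is good and }N_j<V_j)\ge1/2,$$
*then $\mathbb E\,e_\pi(X_\infty)\ge\rho_j$.*

We repeatedly use one elementary move. If a scalar and a target value $t$ are bounded by $C$, and $C'>2C$, then a single splitting *sets* the scalar to $t\pm C'$.

For $j=0$, fix three coordinates in $M_0$. Let $\phi$ be the largest of their distances to $\{\pm1\}+T\mathbb Z$, truncated at 1. The run splits these coordinates to $\pm1$ and then sets the extra scalar of the lock so that $\sum_{J'}\xi_i=\pm C$. The two signs give two good labels, each with 14 copies of the corresponding check. Property (U) is clear. If the label is good and $N_0=0$, the penalty is at least $1/4$, which gives (L).

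The rest of this section passes from $j$ to $j+1$. The new run performs $K$ old runs at scale $1/b$. After each of them it selects one constraint at random and, with probability about $p$, stops in a position where this constraint is still visible. An error $\rho_j$ in every old run then costs about $Kp\rho_j/b$.

### 4.1. Cells

A *cell* is a pair $v=(\iota,\tau)$ with $1\le\iota\le K$ and $\tau\in b^{-1}\mathbb Z^{40}\cap[-4,4]^{40}$. Each cell receives its own coordinates in $R_{j+1}$, indexed by $\pi\in\Pi_j$, $\sigma=\pm1$, $1\le i\le6$ and $k\in\{\pm1\}^6$:

- in $M_{j+1}$, a *coin* $\alpha$, *drifts* $z_\sigma$, and coins $\mu_{\pi\sigma k}$ called *markers*;
- in the free block of $\pi$, coins $\alpha_\pi$ and $\gamma_{\pi\sigma i}$, and drifts $y_{\pi\sigma k}$.

There is room for them, since $CK(8b+1)^{40}\le D$. **These symbols denote the coordinates divided by $p$.** To *toss* a coin is to split it from $0$ to $\pm1$. To *move* a drift is to split it from $0$ to $-1$ or $1/p$. The second outcome is an *escape* and has probability less than $p$. If the coordinate has been perturbed, the same increments are used.

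Put $[a]=|a|$ for a coin and $[a]=a^-$ for a drift. The coordinates $z_\sigma$, $\gamma_{\pi\sigma i}$, $y_{\pi\sigma k}$ are called *dependent*, and their *mismatch* is
$$\operatorname{mis}(z_\sigma)=|\alpha-\sigma|,\qquad \operatorname{mis}(\gamma_{\pi\sigma i})=\operatorname{mis}(y_{\pi\sigma k})=|\alpha_\pi-\sigma|.$$

We need to cut products off to linear growth. For each starred expression $F\ge0$ below, let $G$ be the maximum of $[a]$ over its variables, and choose $C>2\sup_{G\le3}F$. Put $F^*=\max\{F,C(G-2)\}$ where $G\le3$, and $F^*=C(G-2)$ elsewhere. Then $F^*$ is separately convex and Lipschitz with an absolute constant, and it equals $F$ where $G\le2$. Define
$$P=\max\Big\{\max_a[a]-1,\ \Big(\max_{a\text{ dependent}}[a]\operatorname{mis}(a)\Big)^*\Big\}.$$

We now define the *tests* of the cell. Write $Y=b(x,\xi-\tau)$. Let $\lambda_0$ be the sum of the first scalar and the counters of $\bar M_j,\bar A_j,\bar B_j$. Let $\Phi_0$ be given by Lemma 2.2 for $\lambda_0$ and $\min\{T,\operatorname{dist}(x_{R_j},T\mathbb Z^{R_j})\}$. There are three kinds of tests, each with a *threshold*.

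- The *start test* is $\Phi_0(Y)$, with threshold $\eta$.
- The 41 *walls* are $\Phi_0(Y)$ and $b|\xi_i-\tau_i-o_i|$ for $1\le i\le40$, with threshold $\beta^2$. Here $o_i$ is the sum of the unscaled coordinates of this cell that have counter $i$.
- The *check tests* are the functions $\Phi(Y)$ given by Lemma 2.2 for the checks of level $j$, with threshold $0$.

Assign 14 of the 64 values of $k$ to the 14 checks of a label. Assign the other 50 to the walls, so that every wall occurs. Put
$$\chi_k(\gamma)=\prod_{i=1}^6\frac{|1+k_i\gamma_i|}2,\qquad \gamma^\pi_i=\sum_\sigma\gamma_{\pi\sigma i}.$$
The *weights* of the start test, of check $k$ of label $\pi$, and of wall $k$ are, respectively,
$$\begin{aligned}
t_0&=|\alpha|+z_1+z_{-1},\\
t_{\pi k}&=\big(|\alpha_\pi|\,\chi_k(\gamma^\pi)\big)^*+\sum_\sigma y_{\pi\sigma k},\\
t_k&=\Big((z_1^-+z_{-1}^-)\,\chi_k\big(\textstyle\sum_\pi\gamma^\pi\big)\Big)^*+\sum_{\pi,\sigma}y_{\pi\sigma k}.
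\end{aligned}$$
Each drift occurs as a summand in exactly one weight. Number the weights by integers $0\le\theta\le C$, and write $t_{v\theta}$, $\Psi_{v\theta}$, $\vartheta_\theta$ for the weight, its test and its threshold in cell $v$. All weights and tests are separately convex. Moreover,
$$\text{along every axis, one of }t_{v\theta}\text{ and }\Psi_{v\theta}\text{ is constant.}\tag{4.1}$$
For check tests this follows from (b). The other tests are constant along all axes of the cell.

### 4.2. The run

Start from a state as in (U) for level $j+1$. For $\iota=1,\dots,K$ perform the following round.

1. Split the coordinates of $R_j$, one after another, to the neighboring points of $(T/b)\mathbb Z$. Then split the first scalar by at most $1/b$ so that $\lambda_0(\xi)\in b^{-1}\mathbb Z$.
2. Choose $\tau\in b^{-1}\mathbb Z^{40}$ with $\lambda_0(\xi-\tau)=0$ and $|\xi-\tau|_\infty\le3/(2b)$. In the cell $(\iota,\tau)$ toss $\alpha$. If the outcome is $\sigma$, move $z_\sigma$.
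3. Let $x^0$ agree with the current $x$ on $R_j$ and vanish elsewhere. Perform a run of level $j$ in the variable $b(x-x^0,\xi-\tau)$, and let $\pi$ be its label.
4. Toss $\alpha_\pi$, and call the outcome $\sigma$. Toss the six coins $\gamma_{\pi\sigma i}$, and call the outcome $k$. Move $y_{\pi\sigma k}$, and toss $\mu_{\pi\sigma k}$.

Let $W$ be the accumulated displacement due to steps 1 and 3. We break off in three situations:

- immediately after an escape;
- after a round, if more than $K/100$ of the labels so far were bad;
- after a round or after a splitting in step 1, if $|W_\xi|>1/2$ or $|W_{R_{j-i}}|>\frac12\beta^{-i-1}$ for some $0\le i<L$.

A splitting in step 1, or a whole step 3, changes $W_\xi$ by at most $CT/b$ and $W_{R_{j-i}}$ by at most $T\beta^{-i}/b$. Hence, between these operations, $|W_{R_{j-i}}|\le\beta^{-i-1}$, and $|\xi|_\infty\le3$ before any escape. So the cell in step 2 exists.

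The state $bX$ is $j$-regular initially, and each of the four steps preserves this. For steps 2 and 4 the reason is that $R_{j+1}=R_{j-(L-1)}$ and $p,1\in Tb^{-L}\mathbb Z$. Since also $2bp\le1/2$, the run in step 3 is available.

The *record* $\omega\in\mathbb R^{R_{j+1}}$ is the total displacement due to steps 2 and 4. When the rounds end,
$$|x_{R_{j+1}}-\omega|\le\eta,\qquad |x_{R_{j+1}}|_1\le1+CKp+\sqrt{3D}\,\eta\le2.\tag{4.2}$$
The state is therefore $(j+1)$-regular and satisfies the displacement bounds in (U).

Call the record *good* if all $K$ rounds were completed. We estimate the probability of each reason for breaking off.

- An escape has probability at most $2Kp=2/\beta$.
- Each label is bad with conditional probability at most $1/200$. By Chebyshev's inequality, too many bad labels occur with probability at most $C/K$.
- By regularity, step 1 has variance at most $CT\beta/b^2$. Thus $W_\xi$ has variance at most $C\beta^{-7}$, and $W_{R_{j-i}}$ has variance at most $C\beta^{-7-2i}$. The third situation has probability at most $CL\beta^{-5}$.

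So the record is good with probability at least $199/200$.

We note the properties of records that are used later. We count $0$ as a bad record.

(R1) At a record, $P=0$ in all cells, and every dependent coordinate $a$ has $a=0$ or $\operatorname{mis}(a)=0$. All weights vanish, except the weight containing an escaped drift. If some $z_\sigma$ has escaped, all $\alpha_\pi$ and $y_{\pi\sigma' k}$ of that cell vanish.

(R2) At most $K/100+1$ coins $\alpha_\pi$ with bad $\pi$ are nonzero. A good record has $K$ cells in which some $z_\sigma$ equals $-1$.

The *side* of a record is $B_{j+1}$ if it has an escape in that block, and $A_{j+1}$ otherwise. Let $I'$ be the union of $M_{j+1}$ with the side, and $I''$ the union of $M_{j+1}$ with the opposite block.

(R3) Let $\omega,\tilde\omega$ have the same side. If $|(\omega-\tilde\omega)_{I'}|<1/2$, they have the same escaped drift or none. In any case $|(\omega-\tilde\omega)_{I''}|\le C|(\omega-\tilde\omega)_{M_{j+1}}|$.

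The last inequality holds cell by cell, because the markers determine the coordinates in the opposite block.

### 4.3. The new labels

After an escape, the test belonging to the escaped drift has to be kept as a constraint. It depends on the cell and on the old label, whereas the number of new labels must stay bounded. We achieve this by copying its arguments to other scalars.

To each $\theta$ we attach eight distinct entries $i_1,\dots,i_8$, two conditions $\phi_1^\theta,\phi_2^\theta$ with entries $i_1,\dots,i_5$, and an affine function $\lambda^\theta$ of the eight entries with coefficients 0 or 1.

- For a check test, $\phi_1^\theta$ and $\lambda^\theta$ are the condition and the lock of the check.
- For the wall of entry $i$, take $\phi_1^\theta=(|\xi_i|-2\beta)^+$.
- For the test $\Phi_0$, take $\phi_1^\theta=\max\{d_A-s,|\lambda_0|/2-s,0\}$ and $\phi_2^\theta=(d_B-s)^+$. Here $d_A,d_B$ are the distances of $x_{M_j\cup A_j}$ and $x_{M_j\cup B_j}$ from the lattice of spacing $T$. We take $s=0$ for the start test and $s=\beta$ for the wall.

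Functions not mentioned are zero, lists of entries are filled up with scalars, and unspecified sets $I$ are $\bar M_j\cup\bar A_j$.

Suppose that $\omega$ has an escape in the weight $t_{v\theta}$. Obtain $\tau'$ from $\tau$ by adding one to the counter of the escaped drift, and put $Y'=b(x,\xi-\tau')$. Lemma 2.2 and the inequalities $Cbp\le1$, $C\beta\le\beta^2/2$ give, for every state $X$,
$$(\Psi_{v\theta}-\vartheta_\theta/2)^+\le C(\phi_1^\theta+\phi_2^\theta+|\lambda^\theta|)(Y')+\big(Cb|x_{R_{j+1}}-\omega|-1\big)^+.\tag{4.3}$$
At the point where the run broke off, the first term on the right vanishes and $|\xi-\tau'|\le2\beta/b$. For the start test this follows from steps 1 and 2. For the other tests it follows from (U), since step 4 has so far moved only the free block.

We continue the run. Choose, by a fixed rule, nine scalars $s_1,\dots,s_9$ different from $i_1,\dots,i_8$, and set
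$$\xi_{s_k}=\xi_{i_k}-\tau'_{i_k}+q_k^\theta,\qquad q_k^\theta=\theta\pm C_1\qquad(1\le k\le8).$$
Write the linear part of $\lambda^\theta$ as $\lambda'+\lambda''$, acting on the first four and the last four entries. Set $\xi_{s_9}=\lambda'(\xi_{s_1},\dots,\xi_{s_4})\pm C_2$. Consider the linear forms
$$\begin{gathered}
\ell_k=\xi_{s_k}-\xi_{i_k}\ \ (k\le8),\qquad \ell_9=\xi_{s_9}-\lambda'(\xi_{s_1},\dots,\xi_{s_4}),\\
\ell_{10}=\xi_{s_9}+\lambda''(\xi_{s_5},\dots,\xi_{s_8}),\qquad \ell_{11}=\xi_{s_1},\qquad \ell_{12}=0 .
\end{gathered}$$
Each has at most five entries, with coefficients $\pm1$. For $k\ne11$, the present value of $\ell_k$ is determined by the escaped drift and the signs; for $k=10$ this uses $\lambda^\theta(Y')=0$. Let $\Gamma_k(\omega)$ consist of this value, and put $\Gamma_{11}(\omega)=[q_1^\theta-\frac14,q_1^\theta+\frac14]$.

The *new label* consists of the following data:

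- whether the record is good, bad without escape, or has an escape, and its side;
- the entries $i_1,\dots,i_8$, the sets $I$ of $\phi_1^\theta$ and $\phi_2^\theta$, and the linear part of $\lambda^\theta$;
- all signs obtained in setting scalars, including the 14 signs below.

The label is good if the record is good. Its conditions are $\min\{1,\psi_k\}$ for $1\le k\le14$, where
$$\begin{aligned}
\psi_k&=\min_\omega\max\Big\{\operatorname{dist}\big((x-\omega)_{I_k},T\mathbb Z^{I_k}\big)-\eta,\ \tfrac13\operatorname{dist}\big(\ell_k(\xi),\Gamma_k(\omega)\big)\Big\}&&(k\le12),\\
\psi_{12+i}&=\min_\theta\max\Big\{b^{-1}\phi_i^\theta\big(bx,\,b(\xi_{s_k}-q_k^\theta)_{k\le5}\big),\ |\xi_{s_1}-q_1^\theta|-\tfrac14\Big\}&&(i=1,2).
\end{aligned}$$
Here $I_k=I'$ for $k\le11$ and $I_{12}=I''$. The minima extend over the records and indices that can lead to this label from some admissible initial state. If there was no escape, nothing is copied, and we take $\ell_k=0$, $\Gamma_k=\{0\}$ and $\psi_{13}=\psi_{14}=0$.

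These functions are conditions in the sense of Definition 4.1, with lists of entries filled up from $s_1,\dots,s_9$. They vanish at the present state. At least $31-8-9=14$ scalars are still unused. We give one to each condition and set it so that $\sum_{J'}\xi_i=\pm C_3$. This defines the locks and ends the run.

The number of possible new labels has an absolute bound that does not involve $|\Pi_j|$. Consequently the number of indices $\theta$ and the constants $C_1,C_2,C_3$ are absolute, and $\|X\|_{j+1}\le C\le\beta$ at the end. This proves (U).

Each of the first twelve checks uses at most one class outside level $j+1$, and each of the last two uses only the classes in its set $I$. This gives (a). Outside levels $j$ and $j+1$, a new label uses either only classes of a single old check, or at most one class. By (a) at level $j$, it avoids $\bar A_{j+2}$ or $\bar B_{j+2}$. This gives (b).

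LEMMA 4.3. *Let $\|X\|_{j+1}\le\beta^3$, $\pi\in\Pi_{j+1}\cup\{\circ\}$ and $e=e_\pi(X)$. There is a record $\omega$, good if $\pi$ is good, with*
$$|x_{R_{j+1}}-\omega|\le C(\eta+\beta^3e).$$
*If $\omega$ has an escape in $t_{v\theta}$, then also $(\Psi_{v\theta}(X)-\vartheta_\theta/2)^+\le Cb\beta^3e$.*

*Proof.* For $\pi=\circ$ take $\omega=0$. All tests are at most $Cb\beta^3$ at $X$, so any record of the label will do if $e\ge1/100$.

Let $e<1/100$, and let $\omega^k$ attain the minimum in $\psi_k$. Since $\beta^3+2<T/2$, the distances to the lattices are attained at $0$. Thus $|(x-\omega^k)_{I_k}|\le\eta+e$. By (R3), the records $\omega^1,\dots,\omega^{11}$ have the same escape, and $\omega=\omega^1$ satisfies $|x_{R_{j+1}}-\omega|\le C(\eta+e)$.

Suppose there is an escape, with index $\theta$. Then $\ell_k(\xi)$ is within $3e$ of $\Gamma_k(\omega)$ for all $k\le11$. The case $k=11$ shows that the minima in $\psi_{13}$ and $\psi_{14}$ are attained at this $\theta$. The cases $k\le5$ then give $\phi_i^\theta(Y')\le Cbe$, and the cases $k\le10$ give $|\lambda^\theta(Y')|\le Cbe$. Now apply (4.3). $\square$

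### 4.4. Proof of (L)

*Step 1. Two separately convex functions.* Let $\delta=2^{-9}$, and let $\kappa>0$ be a sufficiently small absolute constant. Let $u$ be the maximum, over all cells $v$, indices $\theta$ and drifts $a$, of
$$(t_{v\theta}-\delta)^+(\Psi_{v\theta}-\vartheta_\theta)^+,\qquad (P_v-\kappa)^+,\qquad (bpa-1)^+\big(\operatorname{mis}(a)-\tfrac14\big)^+.\tag{4.4}$$
Let $Q\ge u$ be the maximum of the same terms with the thresholds $\vartheta_\theta,\kappa,1,\frac14$ halved, and of the terms
$$p\,(t_{v0}-\delta)^+(F-\kappa/2)^+ .\tag{4.5}$$
Here $F$ is any weight of a cell other than $v$, or one of $|\alpha_\pi|$, $|y_{\pi\sigma k}|$ in $v$. In each product, one factor is constant along any given axis; see (4.1). Hence $u$ and $Q$ are separately convex.

We claim that
$$Q(X)\le C\beta^6\,\frac bp\,e_\pi(X)\qquad\text{if }\|X\|_{j+1}\le\beta^3.\tag{4.6}$$
Take $\omega$ from Lemma 4.3. A $C$-Lipschitz function of the scaled cell coordinates that vanishes at $\omega$ exceeds a fixed positive threshold at $X$ by at most $C\beta^3e/p$. Weights and scaled coordinates are at most $C\beta^3/p$, and tests are at most $Cb\beta^3$. By (R1), these bounds cover all terms except the product of the escaped weight with its test. That product is covered by the last assertion of Lemma 4.3.

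Now let $X$ and a random label satisfy the hypotheses of (L) at level $j+1$, and let $e$ be the final penalty. Suppose, for a contradiction, that $\mathbb Ee<\rho_{j+1}\le\eta^3$. Let $\zeta$ be the first time at which $Q\ge\eta^2$. By (4.6) and Doob's inequality, $\mathbb P(\zeta<\infty)\le1/100$. Before time $\zeta$ the following hold:

- the terms of the second and third kind in (4.4) vanish;
- a start test or wall with weight at least $2\delta$ does not exceed its threshold;
- if $t_{v0}\ge2\delta$, every $F$ in (4.5) is at most $\kappa$.

*Step 2. Visits to cells.* Let $Z_\sigma$ be the set of values of the cell coordinates for which
$$P\le2\kappa,\qquad z_\sigma\le-\tfrac12,\qquad |\alpha_\pi|\le\tfrac12\ \text{ for all }\pi,\qquad bpa\le2\ \text{ for all drifts }a.$$
Within one step of $Z_\sigma$ we have $P\le3\kappa$. So the cutoffs are inactive and $|\alpha-\sigma|\le C\kappa$. Every dependent coordinate $a\ne z_\sigma$ has $\operatorname{mis}(a)\ge0.49$, and hence $[a]\le C\kappa$. It follows that there
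$$t_k\ge2\delta\ \text{ for all walls},\quad t_{\pi k}\ge2^{-6}|\alpha_\pi|-C\kappa,\quad t_0\ge1+z_\sigma-C\kappa,\quad b|o_i|\le C.\tag{4.7}$$

Let $S_v$ be the first time at which some $z_\sigma$ of the cell $v$ is at most $-0.99$. Say that $v$ is *visited* if $S_v<\zeta$ and the path up to time $S_v$ has $N_{j+1}<V_{j+1}$.

Consider a visited cell at time $S_v$. We have $P_v\le\kappa$ and $z_\sigma\ge-0.99-\eta/p$. Therefore $|\alpha-\sigma|\le2\kappa$, $[z_{-\sigma}]\le\kappa$ and $t_{v0}\ge0.01-C\kappa\ge2\delta$. By Step 1, all weights of other cells, and all $|\alpha_\pi|,|y_{\pi\sigma' k}|$ of $v$, are at most $\kappa$. Also $bpz_{-\sigma}\le1$. Thus the cell lies in $Z_\sigma$ and its check weights are below $\delta$. By (4.7), its walls do not exceed their thresholds, and neither does its start test. Consequently
$$u(X_{S_v})=0.\tag{4.8}$$
Moreover, there is $x^0\in(T/b)\mathbb Z^{R_j}$ such that $Y^v=b(x-x^0,\xi-\tau)$ has $R_j$-part of norm at most $\eta$, and $\|Y^v\|_j\le C\beta^2$.

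The visit ends at the first later time $S'_v\le\infty$ at which the cell leaves $Z_\sigma$ or $\|Y^v\|_j>\beta^3/2$. Different visits occupy disjoint time intervals. Indeed, the wall weights of a cell are at least $2\delta$ throughout its visit, but at most $\kappa$ when another visit begins.

Give the visit the label $\pi$ if it ends with $|\alpha_\pi|>1/2$, and the label $\circ$ otherwise. Let $e_v\le C\beta^3$ be the corresponding penalty of level $j$ at the final value of $Y^v$. Conditionally on the history up to $S_v$, the process $Y^v$ during the visit is a martingale of the kind considered in (L) at level $j$.

*Step 3. The cost of the visits.* There are four possibilities for a visit.

(i) It ends with $|\alpha_\pi|>1/2$. By (4.7), all check weights of $\pi$ are at least $2\delta$. Lemma 2.2 and periodicity give $e_v\le Cu(X_{S'_v})$.

(ii) It ends with $z_\sigma>-1/2$. Then $t_0\ge2\delta$, and the start test gives the same inequality.

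(iii) It ends in another way. Then $u(X_{S'_v})\ge c$. This is immediate if $P_v>2\kappa$ or $bpa>2$. If $\|Y^v\|_j>\beta^3/2$, then (4.7) shows that some wall is at least $c\beta^3$ and has weight at least $2\delta$.

(iv) It never ends. Then several weights are at least $2\delta$ at $X_\infty$. By (R1) and Lemma 4.3, $e\ge cp/\beta^3$.

At most one visit is of type (iii) or (iv), since no visit can follow it. The process $u(X)$ is a bounded nonnegative submartingale. By (4.8), the disjointness of the visits and (4.6),
$$\mathbb E\sum_{v\text{ visited}}e_v\le C\beta^3\,\mathbb Eu(X_\infty)+\frac{C\beta^6}p\,\mathbb Ee\le C\beta^9\,\frac bp\,\mathbb Ee.\tag{4.9}$$

*Step 4. Most visits succeed.* Let $\bar n$ be the expected number of visits. With probability at least $0.4$, the final label is good, $N_{j+1}<V_{j+1}$, $\zeta=\infty$ and $e\le\eta$. On this event, (R2) and Lemma 4.3 give at least $K$ visits. So $\bar n\ge0.4K$.

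Say that a visit *fails* if its label is bad or $N_j(Y^v)\ge V_j$. Apart from the one visit of type (iii) or (iv), there are three sources of failure.

First, $N_{j+1}$ is superadditive and is less than $V_{j+1}$ when the last visit begins. Hence at most $K/100+1$ visits have $N_j(Y^v)\ge V_j$.

Second, consider visits of type (i) with bad $\pi$. By Doob's inequality, (R2) and Lemma 4.3, their expected number is at most
$$2\,\mathbb E\sum_{v,\ \pi\text{ bad}}|\alpha_\pi(\infty)|\le\frac K{50}+2+\frac{CD}p(\eta+\beta^3\mathbb Ee)\le\frac K{50}+3 .$$

Third, in a visit of type (ii) the martingale $z_\sigma+1$ rises from at most $0.01$ to more than $1/2$. The conditional probability of this is at most $0.02$ plus twice the conditional mean of $(z_\sigma(\infty)+1)^-$. By Lemma 4.3, $(z_\sigma(\infty)+1)^-\le C(\eta+\beta^3e)/p$. Summing over the cells, we find at most $0.02\bar n+1$ such visits on average.

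The expected number of failures is thus at most $0.02\bar n+0.03K+6\le\bar n/4$. On average, therefore, at least $\bar n/2\ge K/5$ visits begin with a conditional probability of failure at most $1/2$. By (L) at level $j$, each of them has conditional expected penalty at least $\rho_j$. With (4.9) we obtain
$$\mathbb Ee\ge\frac{cKp}{\beta^9b}\,\rho_j=\frac{c\,\rho_j}{\beta^{10}b}\ge\rho_{j+1}.$$
This contradiction proves (L) and completes the proof of Proposition 4.2. $\square$

## 5. Proofs of the theorems

From now on constants may depend on $\nu,\beta,m,n$, but not on $j$ or $h$. Identify the span of the axes with $\mathbb R^d$, using the axes as a basis. Let $\mathcal K_j\subset B_{3\beta}(0)$ be the set of endpoints of the run of level $j$ from $0$. Let $\mathcal K_j'$ consist of those that occur with a good label.

Let $m,n\ge2d$ and $t=\beta^{-\nu j}$. In both $\mathbb R^m$ and $\mathbb R^n$ put
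$$w_a=\frac{\mathbf e_a+t\,\mathbf e_{a+d}}{\sqrt{1+t^2}},\qquad1\le a\le d.$$
We regard $\mathbb R^d$ as a subspace of $\mathbb M^{m\times n}$ through the isometry $z\mapsto\sum z_a\,w_a\otimes w_a$. The axes then have rank one. Write $H^\perp$ for the component of a matrix $H$ orthogonal to this subspace. With $\varepsilon_j=\beta^{-(\nu+19)j}$ define
$$\begin{aligned}
\varphi_j(F)&=\min\{1,\ \operatorname{dist}(F,\mathcal K_j'),\ 10\varepsilon_j+\operatorname{dist}(F,\mathcal K_j)\},\\
f_j(F)&=\max\{\varphi_j(F),\ |F|^2-16\beta^2\}.
\end{aligned}$$

LEMMA 5.1. *Let $j$ be large and $h\ge\beta^{-(3\nu-1)j}$. Every finite rank-one martingale with increments in $h\mathbb Z^{m\times n}$ and $|F_0|\le\varepsilon_j$ satisfies $\mathbb Ef_j(F_\infty)\ge\varepsilon_j$.*

*Proof.* Suppose not. Put $q=(\nu+19)/(\nu+18)$ and $\delta_j=\varepsilon_j^{1/q}=\beta^{-(\nu+18)j}$. Note that $\delta_j=o(\rho_j)$.

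Let $X^*$ be a point nearest to $F_\infty$ in $\mathcal K'_j$ if $\varphi_j(F_\infty)<10\varepsilon_j$, and in $\mathcal K_j$ otherwise. The first case has probability at least $0.9$. In both cases $|F_\infty-X^*|^q\le Cf_j(F_\infty)$. After subtracting $F_0$ from the martingale, we therefore have
$$F_0=0,\qquad \|F_\infty^\perp\|_{L^q}\le\|F_\infty-X^*\|_{L^q}\le C\delta_j,\qquad \mathbb E|F_\infty|^2\le C.$$

*The martingale must oscillate often.* For a splitting with direction $H$, write $H_{ak}=w_a\cdot Hw_k$ and choose $a$ with $|H_{aa}|$ maximal. Since $H$ has rank one,
$$H_{kk}^2\le|H_{aa}H_{kk}|=|H_{ak}H_{ka}|.$$
Hence $|H-H_{aa}w_a\otimes w_a|\le2|H^\perp|$. Keeping only the component along $w_a\otimes w_a$ of each increment gives an axis martingale $Z$. Lemma 2.1 yields $\|F_\infty-Z_\infty\|_{L^q}\le C\delta_j$, and so $\mathbb E|Z_\infty-X^*|\le C\delta_j$.

Subdivide the segment of each splitting of $Z$ finely, with the current point as a node. Replace the splitting by a martingale walk between neighboring nodes that stops at the ends. Stop the whole process, with label $\circ$, if $\|\cdot\|_j$ exceeds $\beta^3/2$. By Doob's inequality for $(\|\cdot\|_j-\beta)^+$, this has probability at most $C\delta_j$. Otherwise use a label of $X^*$, good if possible.

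The expected penalty is at most $C\delta_j<\rho_j$. By (L), $N_j\ge V_j$ with probability at least $1/3$. An interval counted by $N_j$ meets at most two splittings of $Z$ incompletely, so one of its three coordinates changes through complete splittings only. Thus, with probability at least $1/3$,
$$Z\text{ moves by at least }b^{-j}/2\text{ over each of at least }V_j\text{ nonoverlapping intervals.}\tag{5.1}$$

*The grid does not allow this.* Let $H=h\,a\otimes a'$ be a nonzero increment, with integer vectors $a,a'$, and suppose that $|H|<h/(4t^2)$. The shorter vector, say $a$, has $|a|<1/(2t)$. If $a$ is supported in the first $d$ coordinates, its distance from the span of the $w_k$ is $t|a|/\sqrt{1+t^2}$. Otherwise this distance is at least $(1-t|a|)/\sqrt{1+t^2}$. In both cases it is at least $t|a|/2$, and therefore
$$|H^\perp|\ge t|H|/2.\tag{5.2}$$

Call a splitting *long* if both of its increments have length at least $h/(4t^2)$. The direction of every other splitting satisfies (5.2). Since $\mathbb E\sum|\Delta F|^2\le C$, the expected number of long splittings is at most
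$$Ct^4/h^2\le C\beta^{(2\nu-2)j}=o(V_j).$$

Let $Z'$ be the sum of the increments of $Z$ over the other splittings. By (5.2) and Lemma 2.1, $\|Z'_\infty\|_{L^q}\le C\delta_j/t$. Sample $Z'$ each time it has moved by at least $b^{-j}/4$ since the previous sample, and let $N'$ be the number of these times. Lemma 2.1 holds for martingales with any number of outcomes per step. Applied to the sampled martingale, it gives the standard jump estimate
$$\|\sqrt{N'}\|_{L^q}\le Cb^j\delta_j/t=C\beta^{(\nu-12)j}=o(\sqrt{V_j}).$$
Every interval in (5.1) contains a long splitting or a sampling time. So (5.1) has probability $o(1)$, a contradiction. $\square$

*Proof of Theorem 3.1.* Choose $\nu\ge20$ with $(\nu+20)/(3\nu-1)\le1/3+\varepsilon$, then choose $\beta$, and put $n_0=2d$. Let
$$G_j=j^{-1}\mathbf e_1\otimes\mathbf e_1,\qquad \mathcal A_j(F)=|F|^2-|F-G_j|^2+16\beta^2j^{-6}.$$
The function $\mathcal A_j$ is affine. The function
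$$\tilde f_j(F)=\mathcal A_j(F)+j^{-6}f_j\big(j^3(F-G_j)\big)$$
is at least $|F|^2$, with equality outside the ball of radius $5\beta j^{-3}$ about $G_j$. For $j\ge j_0$ these balls are disjoint and lie in $B_1(0)$, and the $\tilde f_j$ are uniformly Lipschitz there. Hence $f=\sup_{j\ge j_0}\tilde f_j$ is locally Lipschitz, lies above $|\cdot|^2$, and equals it outside $B_1(0)$.

For small $h$, let $j$ be minimal with $\beta^{-(3\nu-1)j}\le h$. Let $F_0$ be a grid point nearest to $G_j$. Then $j^3|F_0-G_j|\le\varepsilon_j/4$.

The infimum of $\mathbb Ef(F_\infty)$ over finite rank-one martingales on the grid, as a function of the starting point, lies below $f$ and is convex along all rank-one grid lines. It is therefore at most $f^h$. Lemma 5.1, with mesh size $j^3h$, gives
$$f^h(F_0)\ge\mathcal A_j(F_0)+j^{-6}\varepsilon_j .$$
On the other hand, scale the run of level $j$ by $j^{-3}$ and start it at $F_0$. This is a finite rank-one martingale in $B_1(0)$, and by (U) it satisfies
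$$f^{rc}(F_0)\le\mathbb Ef(F_\infty)\le\mathcal A_j(F_0)+j^{-6}\Big(\frac{10\varepsilon_j}{200}+\frac{\varepsilon_j}4\Big).\tag{5.3}$$
The two bounds differ by at least $\frac12j^{-6}\varepsilon_j$, which exceeds $h^{(\nu+20)/(3\nu-1)}$ for small $h$. $\square$

*Proof of Corollary 3.3.* Let $v$ be rank-one convex on $B_r(0)$, with $|v-f^h|\le\delta$ on $\mathcal G(h,r)$. On $B_1(0)$, the function $v$ lies below the multilinear interpolant of its grid values, so $v\le f+\delta+Ch$ there. Jensen's inequality for the martingale in (5.3) gives
$$f^h(F_0)-\delta\le v(F_0)\le\mathbb Ef(F_\infty)+\delta+Ch.$$
Thus $2\delta+Ch\ge h^{1/3+\varepsilon}$. $\square$

*Proof of Theorem 3.2.* Clearly $g\le f^{rc}\le f^h\le f$ on the grid. For the upper bound we mollify the discrete solution, as in Krylov's method [K]. Constants may now depend on $f$, $g$ and $r$.

Extend $f^h$ by $g$ to the whole lattice and interpolate multilinearly. The resulting function $w$ has nonnegative second differences for all steps $h\,a\otimes a'$ with integer vectors $|a|,|a'|\le h^{-1/3}$. It is convex in each entry and bounded on $B_{5r}(0)$, hence Lipschitz on $B_{4r}(0)$, uniformly in $h$.

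Replace $w$ by $\max\{w,C(|F|-5r/2)\}$ on $B_{4r}(0)$ and by $C(|F|-5r/2)$ outside. For large $C$ this leaves $w$ unchanged on $B_{2r}(0)$, preserves the signs of the second differences, and makes $w$ globally Lipschitz.

Let $k_1\ge0$ be a nonzero Schwartz function with compactly supported Fourier transform. Let $k_2(F)=(1+|F|)^{-mn-2}$ and $k=k_1*k_2$, normalized to have integral one. Then $k\ge ck_2$. Let $\Lambda_H$ be the image of the measure $(1-|s|)^+ds$ under $s\mapsto sH$. For small $H$, division of Fourier transforms gives $k_1=\Lambda_H*k_{1,H}$, where $k_{1,H}\to k_1$ in the Schwartz space as $H\to0$. It follows that $|k_{1,H}*k_2-k|\le o(1)k_2$. So for $|H|\le c_0$, the kernel $k$ is the convolution of $\Lambda_H$ with a nonnegative function.

The derivative $\partial_H^2(\Lambda_H*w)$ is the second difference of $w$ with step $H$. Hence the mollification $v$ of $w$ with $k$ at scale $\varrho=h^{1/3}/c_0$ is convex in all the directions $a\otimes a'$ above. It satisfies $|v-w|\le C\varrho$ and $|D^2v|\le C/\varrho$.

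On the product of the unit spheres, the function $(a,a')\mapsto D^2v(F)(a\otimes a',a\otimes a')$ is thus nonnegative on a $C\varrho$-dense set. Its second derivatives are bounded by $C/\varrho$, and its gradient vanishes at its minimum. So this minimum is at least $-C\varrho$, and $v+C\varrho|F|^2$ is rank-one convex.

For suitable $C'$, the function $\tilde v=v+C\varrho|F|^2-C'\varrho$ lies below $f$ on $B_{2r}(0)$. Take $\max\{g,\tilde v\}$ on that ball and $g$ outside. This is a rank-one convex minorant of $f$, because $f=g$ outside $B_r(0)$. Therefore $f^{rc}\ge\tilde v\ge f^h-Ch^{1/3}$ on $\mathcal G(h,r)$. $\square$
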